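\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\EA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Short and Frequent, or Long and Rare?\\
Exact Comparisons for Queues with Rechargeable Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Erlang--S$^*$ queue, services end at rate $\mu$, waiting customers
abandon at rate $\theta$, and each service is followed with probability $p$
by an exponential charge of rate $\gamma$. We fix the mean charging time per
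service, $\tau=p/\gamma$, and ask how it should be divided. Let
$p^*=\mu\tau/(1+\mu\tau)$. For every arrival rate and number of servers, we
prove that shorter and more frequent charges strictly reduce abandonment.
This holds on the whole range $0<p\le1$ when $0<\theta\le\mu$, and on
$0<p\le p^*$ for every $\theta>0$. For every $\theta>0$, the Erlang--A formula
with the same offered load is a strict lower bound when $p<p^*$ and a strict
upper bound when $p>p^*$, and we compute the supremum over $p$ explicitly.
The proofs rest on a maximum principle, which shows that the stationary
probability current circulates in one direction. The same principle gives the
sign of the queue--server covariance when $\theta\ge\mu$, and in stable
systems with $\theta=0$. It also shows that, among stable $M/G/c$ queues with
two-phase Coxian service times, convexly larger service times give a larger
number in system in the increasing convex order.
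\end{abstract}

\section{Introduction}

A delivery drone must eventually replace the energy that it spends in flight.
Its operator has little control over the total time spent at the charger, but
can choose how that time is divided. The drone can be topped up after almost
every delivery, or it can make many deliveries and then stop for a long
charge. Both choices leave the fleet with the same long-run capacity. It is
natural to ask which one loses fewer customers.

The Erlang--S$^*$ queue of Fuentes-Quezada and Pender \cite{FP} is a simple
setting for this question. It is an Erlang--A queue \cite{GMR} in which each
service is followed, with probability $p$, by an exponential charge of rate
$\gamma$. It is related to the Erlang--S model of \cite{AFM}. The fluid
equilibria, the critical capacity and the underloaded staffing rules of
\cite{FP} depend on $(p,\gamma)$ only through the \emph{charging budget}
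$\tau=p/\gamma$. With no waiting room, the blocking probability has this
property exactly \cite{KFP}. The overloaded covariances and the Gaussian
closure of \cite{FP} do depend on $p$ and $\gamma$ separately, but they are
approximations and do not order two finite systems.

The belief that short, frequent outages are preferable is familiar in
manufacturing, where it is supported by two-moment approximations \cite{HS}.
If a charge is counted as part of the preceding service, then dividing the
budget more finely makes the service time smaller in the convex order. In the
$GI/G/1$ queue this reduces waiting \cite{St}, and Daley and Rolski \cite{DR}
give a stronger ordering for $M/G/1$. With several servers the general
principle is false, as the $GI/G/c$ examples of Wolff \cite{Wo} and Ross
\cite{Ro} show; see also Whitt \cite{Wh}. Our question also resembles Ross's
conjecture that a faster random environment reduces congestion. That
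conjecture holds for certain environments \cite{CCP,BR} and fails in general
\cite{Sh}. Those papers concern one server and an exogenous environment,
whereas charging is triggered by the queue itself.

Counting charges as service also makes the Erlang--S$^*$ queue an $M/Ph/c+M$
queue with two phases. For such queues there are diffusion limits \cite{DHT},
steady-state error bounds \cite{BD}, and, for hyperexponential service, tail
asymptotics \cite{GML}. These results do not compare two service laws at a
fixed number of servers. We know of no earlier proof of convex-order
monotonicity on the two-phase family for general $c$, even without
abandonment.

Our approach has two parts. The first concerns the stationary law. We show
that a server returning from the charger finds a stochastically longer queue
than the one left by a server going to the charger. Describing stationary
currents by cycles is classical \cite{Sc}. The new observation is that here
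the circulation satisfies a discrete elliptic equation whose source has one
sign. The second part determines the signs of certain second differences of a
value function. It follows the Markov reward method \cite{vD,Ko}. Van Houdt
\cite{vH} earlier used Coxian coordinates to obtain monotonicity for
hyperexponential service in mean-field models. The difference in performance
between two schedules is an inner product of the circulation with one of these
second differences.

\subsection{Contributions of the Paper}
The results hold for every number of servers and every arrival rate for which
the system is stable. Write $\mu$ for the service rate, $\theta$ for the
abandonment rate, and $p^*=\mu\tau/(1+\mu\tau)$.
\begin{enumerate}
\item The stationary current circulates in one direction
(Theorem~\ref{thm:circ}). Queue length and available servers are positively
correlated if $\theta\ge\mu$ and negatively correlated if $\theta=0$
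(Theorem~\ref{thm:cov}).
\item At a fixed budget, the mean number waiting strictly decreases in $p$ on
$(0,1]$ if $\theta\le\mu$, and on $(0,p^*]$ for every $\theta$
(Theorem~\ref{thm:main}).
\item For every $\theta>0$, the abandonment fraction crosses its Erlang--A
value exactly once, at $p^*$, and its supremum over $p$ is explicit
(Theorem~\ref{thm:bounds}). This gives rigorous staffing bounds.
\item For two-phase Coxian service laws, the mean number waiting is monotone
in the convex order, provided $\theta$ is at most both phase rates of the more
variable law. When $\theta=0$, the number in system is monotone in the
increasing convex order (Theorem~\ref{thm:cx}).
\end{enumerate}
One case of the opening question remains open. When $\theta>\mu$, we do not
order two schedules that both have $p>p^*$.

\subsection{Organization of the Paper}
Section~\ref{sec:model} describes the model. Section~\ref{sec:circ} treats the
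circulation and the covariance. Section~\ref{sec:main} compares charging
schedules and derives staffing bounds. Section~\ref{sec:cx} treats the convex
order, and Section~\ref{sec:end} concludes. The proofs are in
Appendix~\ref{app}.

\section{The Erlang--S\texorpdfstring{$^*$}{*} model with a charging budget}
\label{sec:model}

\subsection{Model construction}
There are $c\ge1$ servers and Poisson arrivals of rate $\lambda>0$. Services
are exponential with rate $\mu>0$, and each waiting customer abandons at rate
$\theta\ge0$. A server that completes a service starts a charge with
probability $p\in(0,1]$. Charges are exponential with rate $\gamma>0$.

Let $Q$ be the number of customers, $C$ the number of charging servers, and
$S=c-C$. Put
\[
B=Q\wedge S,\qquad W=(Q-S)^+,\qquad N=Q+C,
\]
so that $W=(N-c)^+$. We use the constants
\[
\tau=\frac p\gamma,\quad m=\frac1\mu+\tau,\quad a=(1-p)\mu,\quad
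\beta=p\mu,\quad \delta=a-\gamma,\quad \nu=\gamma+\beta=\mu-\delta .
\]
Throughout, \emph{either $\theta>0$, or $\theta=0$ and $\lambda m<c$}. Then
$(Q,C)$ has a unique stationary law $\pi$, which is positive at every state.
Expectations are stationary unless an initial state is shown. The fraction of
customers who abandon is $\alpha=\theta\,\E[W]/\lambda$, and the mean time
spent waiting is $\E[W]/\lambda$.

A served customer occupies a server for a time $T$, consisting of the service
and any charge that follows. It has mean $m$ and the two-phase Coxian law
\begin{equation}\label{eq:T}
\E[e^{-sT}]=\frac{\mu\gamma+as}{(\mu+s)(\gamma+s)}.
\end{equation}
Thus $N$ is the number in system in an $M/G/c+M$ queue with service time $T$.
This identification is used for the loss model in \cite{KFP}.

\subsection{Forward equations}
We will need the chain with fewer servers as well. For $j\ge0$, let
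$\X_j=\mathbb Z_{\ge0}\times\{0,\dots,j\}$ and $b_j(q,k)=q\wedge(j-k)$. Let
$\Delta_q$ and $\Delta_k$ be forward differences, and put
$\Gamma=(\mu-\theta)\Delta_q-\beta\Delta_k$. The generator of $(Q,C)$ with $j$
servers is
\begin{equation}\label{eq:gen}
\begin{split}
L_jF(q,k)={}&\lambda\Delta_qF(q,k)-\theta q\,\Delta_qF(q-1,k)\\
&-\gamma k\,\Delta_kF(q,k-1)-b_j(q,k)\,\Gamma F(q-1,k).
\end{split}
\end{equation}
Here and below, a term with coefficient zero is omitted. The stationary
equations are $\pi L_c=0$. We write $b=b_c$, and $r=\mu b+\theta(q-b)$ for the
total departure rate of customers. The sum of $F_1F_2$ over their common
domain is denoted by $\ip{F_1}{F_2}$.

\section{Circulation and covariance structure}\label{sec:circ}

For $(q,k)\in\X_{c-1}$, define
\[
\rho(q,k)=\gamma(k+1)\pi(q,k+1),\qquad
\sigma(q,k)=\beta\,b(q+1,k)\pi(q+1,k).
\]
These are the rates at which a server ends and starts a charge, respectively,
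while $q$ customers and $k$ other charging servers are present. The
\emph{circulation} is
\[
\psi(q,k)=\sum_{i>q}\bigl(\rho(i,k)-\sigma(i,k)\bigr).
\]

\begin{theorem}[One-way circulation]\label{thm:circ}
We have $\psi(q,k)>0$ for every $(q,k)\in\X_{c-1}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:circ}.\end{proof}

The measures $\rho(\cdot,k)$ and $\sigma(\cdot,k)$ have equal mass, by flow
balance between levels $k$ and $k+1$. The theorem says that the first is
stochastically larger, at every level. Summation by parts gives
\begin{equation}\label{eq:J}
J(F):=\ip{\rho-\sigma}{F}=\ip{\psi}{\Delta_qF}
\end{equation}
for $F$ of subexponential growth. Hence $J(F)\ge0$ whenever $F$ is
nondecreasing in $q$.

\begin{theorem}[Sign of the covariance]\label{thm:cov}
We always have $\Cov(\mu B+\theta W,S)>0$ and $\Cov(W,S)<0$. Moreover,
\[
\Cov(Q,S)>0\quad\text{if }\theta\ge\mu,\qquad\quad
\Cov(Q,S)<0\quad\text{if }\theta=0.
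\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:cov}.\end{proof}

\begin{remark}
These signs persist in the underloaded regime, where the diffusion
approximation of \cite{FP} gives $\Cov(Q,S)\approx0$.
\end{remark}

\section{Charging schedules and abandonment targets}\label{sec:main}

In this section $\lambda,\mu,\theta,c$ and $\tau$ are fixed. A
\emph{schedule} is a value $p\in(0,1]$, together with $\gamma=p/\tau$. A
server makes $1/p$ services per charge on average. The constant $\delta$ has
the sign of $p^*-p$, where
\[
p^*=\frac{\mu\tau}{1+\mu\tau}.
\]

\subsection{Comparison of two schedules}

\begin{theorem}[Frequent charging]\label{thm:main}
Let $0<p<p'\le1$. If $\theta\le\mu$ or $p\le p^*$, then
\[
\E_{p'}[W]<\E_p[W].
\]
If in addition $\theta>0$, then $\alpha(p')<\alpha(p)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
If the charging time needed is proportional to the time flown, then $\mu\tau$
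is the ratio of the two. The drones in Table~1 of \cite{FP} then have $p^*$
between about $0.62$ and $0.79$. For them, the theorem orders all schedules
with at least two deliveries per charge, whatever the value of $\theta$.
\end{remark}

\subsection{Explicit bounds}
Let $\theta>0$. The abandonment fraction of the Erlang--A queue with $s\ge0$
servers of rate $\xi$ is
\[
\EA(s,\xi)=\frac\theta\lambda\,
\frac{\sum_{n\ge0}(n-s)^+e_n}{\sum_{n\ge0}e_n},\qquad
e_n=\prod_{i=1}^n\frac{\lambda}{\xi(i\wedge s)+\theta(i-s)^+}.
\]
In particular $\EA(0,\xi)=1$. Define $\alpha_{\rm A}=\EA(c,1/m)$ and
\begin{equation}\label{eq:slow}
\alpha_0=\frac{\sum_{k=0}^c\omega_k\,\EA(c-k,\mu)}{\sum_{k=0}^c\omega_k},
\qquad
\omega_k=\frac{(\lambda\tau)^k}{k!}
\prod_{i=0}^{k-1}\bigl(1-\EA(c-i,\mu)\bigr).
\end{equation}
Formula \eqref{eq:slow} is what the classical decomposition, or
flow-equivalent, approximation \cite{CHW,Co} gives for this model. Both
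approximations turn out to be bounds.

\begin{theorem}[Erlang--A threshold and worst case]\label{thm:bounds}
For every $\theta>0$,
\[
\begin{cases}
\alpha_{\rm A}<\alpha(p)<\alpha_0, & 0<p<p^*,\\
\alpha(p)=\alpha_{\rm A}, & p=p^*,\\
\alpha(p)<\alpha_{\rm A}, & p^*<p\le1 .
\end{cases}
\]
Moreover, $\sup_p\alpha(p)=\lim_{p\downarrow0}\alpha(p)=\alpha_0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
The schedule can change abandonment by an arbitrarily large factor. Fix
$\lambda m<c$ and let $\theta\downarrow0$. Then $\alpha_{\rm A}\to0$, since its
weights $e_n$ are bounded by those of a stable $M/M/c$ queue. For $s\ge1$, the
Erlang--A queue with service rate $\mu$ is nonempty with probability at least
$\lambda/(\lambda+\mu)$, so $1-\EA(s,\mu)\ge\mu/(\lambda+\mu)$. Therefore
$\alpha_0\ge\omega_c/\sum_k\omega_k$ stays bounded away from zero, and
$\alpha_0/\alpha_{\rm A}\to\infty$.
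\end{remark}

\subsection{Staffing}
Fix $\theta>0$ and a target $\varepsilon\in(0,1)$. Let $c_\varepsilon(p)$,
$c^{\rm A}_\varepsilon$ and $c^0_\varepsilon$ be the least numbers of servers
for which $\alpha(p)$, $\alpha_{\rm A}$ and $\alpha_0$, respectively, are at
most $\varepsilon$. Theorem~\ref{thm:bounds} gives
\[
c^{\rm A}_\varepsilon\le c_\varepsilon(p)\le c^0_\varepsilon
\quad(p\le p^*),\qquad\quad
c_\varepsilon(p)\le c^{\rm A}_\varepsilon\quad(p\ge p^*).
\]
It also shows that $c^0_\varepsilon$ is the smallest fleet that meets the
target under every schedule. No scaling limit is involved, so these statements
hold near the critical capacity $\lambda m$ too.

\section{Convex order for two-phase service times}\label{sec:cx}

We now let all of $\mu,p,\gamma$ vary. The laws \eqref{eq:T} include every
mixture of two exponentials and every sum of two independent exponentials.
Write $T\le_{cx}T'$ if $\E[\phi(T)]\le\E[\phi(T')]$ for all convex $\phi$. Write
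$\le_{icx}$ for the corresponding order defined by nondecreasing convex
$\phi$.

\begin{theorem}[Convex-order monotonicity]\label{thm:cx}
Consider two systems with the same $\lambda,\theta,c$ and with parameters
$(\mu,p,\gamma)$ and $(\mu',p',\gamma')$. Suppose that $T\le_{cx}T'$.

\smallskip\noindent\textbf{(a)} If $\theta\le\min(\mu',\gamma')$, then
$\E[W]\le\E[W']$, with equality only if $T$ and $T'$ have the same law.

\smallskip\noindent\textbf{(b)} If $\theta=0$ and $\lambda m<c$, then
$N\le_{icx}N'$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:cx}.\end{proof}

\section{Conclusion and extensions}\label{sec:end}

The charging budget determines the capacity of an Erlang--S$^*$ queue, but
abandonment also depends on how the budget is divided. The worst case is the
limit of rare, long charges. When $0<\theta\le\mu$, the best schedule is to
charge after every service.

We conjecture that Theorem~\ref{thm:main} also holds when $\theta>\mu$ and
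$p>p^*$. Theorem~\ref{thm:circ} and the identity \eqref{eq:compare} remain
valid there. However, the coefficient $\eta$ in the proof of
Lemma~\ref{lem:value} becomes negative, and our argument gives no sign. Other
natural problems are to obtain similar comparisons for the delay probability,
for nonexponential charges, and for a limited number of chargers.

\appendix
\section{Proofs and Technical Details}\label{app}

\subsection{Moments and the Poisson equation}\label{app:prelim}

We use the following criterion \cite[Theorems 4.3 and 6.1]{MT}. Suppose that
an irreducible countable chain has a function $V\ge1$ with finite sublevel
sets and $LV\le-\kappa V+K$, where $\kappa>0$. Then it is nonexplosive and
positive recurrent, and $\ip\pi V\le K/\kappa$. For $|f|\le V$, the mean of $f$
at time $t$ from state $z$ differs from $\ip\pi f$ by at most
$K'V(z)e^{-\kappa't}$, for some $K',\kappa'>0$.

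Take $V=\exp\{\epsilon(mq+k/\gamma)\}$. If $\theta>0$, then
$L_cV/V\to-\infty$ as $q\to\infty$. If $\theta=0$, the rates and jumps are
bounded and $L_c(mq+k/\gamma)=\lambda m-c<0$ for $q\ge c$. In both cases the
criterion holds for every small $\epsilon>0$, locally uniformly in the
parameters.

Call $F$ \emph{subexponential} if $F=O(e^{\epsilon q})$ for every
$\epsilon>0$. For such $F$, the sums below converge absolutely and
$\ip\pi{L_cF}=0$. Also, $\ip\pi F$ is continuous in the parameters. Indeed, the
moment bound gives tightness and uniform integrability, and any limit of
stationary laws solves the limiting balance equations.

For a cost $f(q,k)=(q+k-\ell)^+$ with integer $\ell\ge0$, put
\begin{align*}
h_t(z)&=\int_0^t\E_z[f(Q(s),C(s))]\,ds,\\
h(z)&=\int_0^\infty\bigl(\E_z[f(Q(s),C(s))]-\ip\pi f\bigr)\,ds .
\end{align*}
The choice $\ell=c$ is the cost $W$. We have $h_0=0$ and
$\partial_th_t=f+L_ch_t$, and $h_t=O(1+q)$ on bounded time intervals. The
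function $h$ is subexponential and solves $f+L_ch=\ip\pi f$. The differences
of $h_t$ converge pointwise to those of $h$. If primes denote a second system,
then $\ip{\pi'}{L_c'h}=0$ gives
\begin{equation}\label{eq:perturb}
\ip{\pi'}f-\ip\pi f=\ip{\pi'}{(L_c'-L_c)h}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:circ}}\label{app:circ}

Extend $\psi$ by zero outside $\X_{c-1}$. At $q=-1$ this agrees with its
definition, since $\rho(\cdot,k)$ and $\sigma(\cdot,k)$ have equal mass. Thus
\begin{equation}\label{eq:I}
\rho(q,k)-\sigma(q,k)=\psi(q-1,k)-\psi(q,k),\qquad(q,k)\in\X_{c-1}.
\end{equation}
Consider the set $\{(i,k):i>q\}$. The flows into and out of it are,
respectively,
\begin{gather*}
\lambda\pi(q,k)+\sum_{i>q}\bigl(\rho(i,k)+\sigma(i,k-1)\bigr),\\
r(q+1,k)\pi(q+1,k)+\sum_{i>q}\bigl(\rho(i,k-1)+\sigma(i,k)\bigr),
\end{gather*}
where $\rho=\sigma=0$ outside $\X_{c-1}$. Equating them gives
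\begin{equation}\label{eq:II}
\lambda\pi(q,k)-r(q+1,k)\pi(q+1,k)=\psi(q,k-1)-\psi(q,k),
\qquad(q,k)\in\X_c .
\end{equation}

Fix $(q,k)\in\X_{c-1}$, abbreviate $\psi=\psi(q,k)$, and put
\[
r_1=r(q+1,k+1),\qquad r_2=r(q+2,k),\qquad
\vartheta=\frac{\beta\,b(q+2,k)}{r_2}\in(0,1].
\]
Equation \eqref{eq:I} at $(q,k)$ reads
\[
\rho(q,k)=\beta\,b(q+1,k)\pi(q+1,k)+\psi(q-1,k)-\psi .
\]
Since $\sigma(q+1,k)=\vartheta r_2\pi(q+2,k)$, equations \eqref{eq:I} and
\eqref{eq:II} at $(q+1,k)$ give
\[
\rho(q+1,k)=\vartheta\lambda\pi(q+1,k)+\psi
-\vartheta\psi(q+1,k-1)-(1-\vartheta)\psi(q+1,k).
\]
Multiplying \eqref{eq:II} at $(q,k+1)$ by $\gamma(k+1)$ gives
\[
\lambda\rho(q,k)-r_1\rho(q+1,k)=\gamma(k+1)\bigl[\psi-\psi(q,k+1)\bigr].
\]
Substituting the first two of these identities into the third, we obtain
\begin{equation}\label{eq:elliptic}
\begin{split}
&\lambda\bigl[\psi-\psi(q-1,k)\bigr]
+\gamma(k+1)\bigl[\psi-\psi(q,k+1)\bigr]\\
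&\quad+r_1\bigl[\psi-\vartheta\psi(q+1,k-1)-(1-\vartheta)\psi(q+1,k)\bigr]\\
&\qquad=\lambda\pi(q+1,k)\bigl[\beta\,b(q+1,k)-\vartheta r_1\bigr].
\end{split}
\end{equation}
If $q+k\le c-2$, then $b(q+1,k)=q+1$, $r_1=\mu(q+1)$ and $\vartheta=p$, so the
right side is zero. If $q+k\ge c-1$, then $b(q+1,k)=b(q+2,k)=c-k$ and
$r_1=r_2-\mu$, so the right side is $\lambda\mu\vartheta\,\pi(q+1,k)>0$.

Suppose that $\psi$ is negative somewhere. Since $\psi\to0$ as $q\to\infty$,
it attains a negative minimum. At a minimizer with the least $q$, the first
bracket in \eqref{eq:elliptic} is negative and the other two on the left are
nonpositive. This is impossible, so $\psi\ge0$.

If $\psi(q,k)=0$, then \eqref{eq:elliptic} forces $q+k\le c-2$ and
$\psi(q,k+1)=0$. Repeating this step leads to a zero with $q+k=c-1$, a
contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:cov}}\label{app:cov}

Let $\Psi=\sum\psi>0$, and write $r=\mu B+\theta W$, so that
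$\E[r]=\lambda$. Multiplying \eqref{eq:II} by $k$ and summing gives
$\lambda\E[C]-\E[rC]=\Psi$. That is, $\Cov(r,S)=\Psi>0$.

Taking $F=(q+k+1-c)^+$ in \eqref{eq:J} gives $\gamma\E[CW]>\beta\E[BW]$. On
$\{W>0\}$ we have $B=c-C$, so $\nu\E[CW]>\beta c\,\E[W]$. On the other hand,
$\gamma\E[C]=\beta\E[B]\le\beta(c-\E[C])$, so $\nu\E[C]\le\beta c$. Hence
$\Cov(W,S)<0$. Since $\mu Q=r-(\theta-\mu)W$, it follows that $\Cov(Q,S)>0$
when $\theta\ge\mu$.

Taking $F=q$ in \eqref{eq:J} gives $\gamma\E[QC]-\beta\E[B(Q-1)]=\Psi$.
Stationarity of $Q^2$ gives $\E[r(Q-1)]=\lambda\E[Q]$. When $\theta=0$ we have
$\beta B=pr$ and $\gamma\E[C]=p\lambda$. Hence $\gamma\Cov(Q,C)=\Psi$, and
$\Cov(Q,S)<0$. \qed

\subsection{Second differences of the value function}

Put $\nabla=\Delta_k-\Delta_q$. When $\delta\ne0$, put
\[
D=\nabla/\delta,\qquad D_\xi=\Delta_q-(\xi-a)D\quad(\xi\in\{\mu,\gamma\}),
\]
so that $D_\gamma=\Delta_k$. In that case we also name the two rates by
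\[
(x,y)=(\mu,\gamma)\ \text{ if }\delta>0,\qquad
(x,y)=(\gamma,\mu)\ \text{ if }\delta<0 .
\]
In both cases $x>a$. Let $\partial=\{(q,k):q+k=c-1\}$.

\begin{lemma}\label{lem:value}
Suppose that $\ell=c$, or that $\theta=0$. On $\X_{c-1}$ the following hold.

\smallskip\noindent\textbf{(i)} If $\delta\ge0$, then $\Delta_q\Delta_kh\ge0$.

\smallskip\noindent\textbf{(ii)} If $\delta\ne0$ and $\theta\le y$, then
$\Delta_qD_xh\ge0$ and $\Delta_qDh\ge0$.

\smallskip\noindent When $\ell=c$, these inequalities are strict on $\partial$.
\end{lemma}

\begin{proof}
\emph{Step 1: a positivity principle.}
Let $\phi_t$ be a finite family of functions, each defined on a subset of
$\X_c$. Assume that it is continuously differentiable in $t$ and is $O(1+q)$
on bounded time intervals. Suppose that $\phi_0\ge0$ and
$\dot\phi_t\ge M\phi_t$. Here $M$ is a matrix with finitely many nonzero
entries in each row, nonnegative off-diagonal entries, and $M2^q\le K2^q$ for
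some $K\ge0$. We claim that $\phi_t\ge0$.

Indeed, $\tilde\phi_t=\phi_t+\epsilon e^{(K+1)t}2^q$ is positive at $t=0$ and
satisfies $\partial_t\tilde\phi_t>M\tilde\phi_t$. On a bounded time interval it
is positive for all large $q$. At a first zero its derivative would be
positive, which is impossible. Letting $\epsilon\downarrow0$ proves the claim.

In each system below, $M$ consists of generators $L_j$ and of terms with
bounded coefficients that do not increase $q$. Since $L_j2^q\le\lambda2^q$,
only the off-diagonal signs need checking. For this we record that
\begin{equation}\label{eq:rate}
\text{the coefficient of $F(q-1,k)$ in $L_jF(q,k)$ is }\
ab_j+\theta(q+k-j)^+ .
\end{equation}
The differences of $h$ satisfy the same systems as those of $h_t$, with zero
left sides. If a component of a nonnegative stationary solution vanishes at a
state, then all terms of its equation there are nonnegative, and so all
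vanish. This will give the strict inequalities.

\medskip\noindent\emph{Step 2: commutation rules.}
Let $\one_j=\one\{q+k<j\}$. On $\X_{j-1}$, define
\[
U_jF(q,k)=\one\{q+k\ge j\}\,F(q-1,k).
\]
We have $\Delta_qb_j=\one_j$ on $\X_j$. On $\X_{j-1}$,
\[
b_j(q,k+1)=b_j(q+1,k)-1=b_{j-1}(q,k)=b_j(q,k)-\one\{q+k\ge j\}.
\]
Taking differences in \eqref{eq:gen} therefore gives
\begin{align}
\Delta_qL_j&=(L_j-\theta)\Delta_q-\one_j\Gamma
&&\text{on }\X_j,\label{eq:c1}\\
\Delta_kL_j&=(L_{j-1}-\gamma)\Delta_k+U_j\Gamma
&&\text{on }\X_{j-1},\label{eq:c2}\\
\Delta_qL_j&=(L_{j-1}-\mu)\Delta_q+\beta\Delta_k+U_j\Gamma
&&\text{on }\X_{j-1}.\label{eq:c3}
\end{align}
Subtracting \eqref{eq:c3} from \eqref{eq:c2}, and rewriting $\Gamma$, we get
\begin{equation}\label{eq:c4}
\nabla L_j=(L_{j-1}-\nu)\nabla+\delta\Delta_q,\qquad
\Gamma=(a-\theta)\Delta_q-\beta\nabla .
\end{equation}
When $\delta\ne0$, we have $\nu=x+y-a$ and $\beta\delta=-(x-a)(y-a)$. Linear
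combinations of these rules then give
\begin{equation}\label{eq:c5}
\begin{gathered}
D_xL_j=(L_{j-1}-x)D_x+U_j\Gamma,\qquad DL_j=(L_{j-1}-y)D+D_x,\\
\Gamma=(a-\theta)D_x+\eta D,\qquad\text{where }\eta=(x-a)(y-\theta).
\end{gathered}
\end{equation}
All the difference operators commute with one another. In Steps 3--5 we take
$\ell=c$. Statements on $\X_{c-2}$ are empty if $c=1$.

\medskip\noindent\emph{Step 3: first differences.}
Put $g=\Delta_qh_t$, $u=\Delta_kh_t$ and $G=1+\Gamma h_t$. Since
$\Delta_qf=\Delta_kf=1-\one_c$, rules \eqref{eq:c1}--\eqref{eq:c3} give
\begin{equation}\label{eq:first}
\begin{aligned}
\dot g&=(L_c-\theta)g+1-\one_cG &&\text{on }\X_c,\\
\dot u&=(L_{c-1}-\gamma)u+U_cG &&\text{on }\X_{c-1},\\
\dot g&=(L_{c-1}-\mu)g+\beta u+U_cG &&\text{on }\X_{c-1}.
\end{aligned}
\end{equation}
Write $G=G_1+G_2$, with $G_1=1-\theta g$ and $G_2=\mu g-\beta u$. Then
\[
\dot G_1=(L_c-\theta)G_1+\theta\one_cG,\qquad
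\dot G_2=(L_{c-1}-\mu)G_2+\beta\gamma u+aU_cG .
\]
Step 1 applies to $(G_1,G_2,u)$, which starts at $(1,0,0)$. Hence $G\ge0$.

In the limit $t\to\infty$ we have $G>0$. Otherwise $G_1=G_2=0$ at some state.
The equation for $G_2$ then gives $u=0$ there, so $g=0$ and $G_1=1$, a
contradiction.

\medskip\noindent\emph{Step 4: proof of (i).}
Put $A=\Delta_q^2h_t$ on $\X_c$, $P=\Delta_q\nabla h_t$ on $\X_{c-1}$, and
$R=\nabla^2h_t$ on $\X_{c-2}$. Let $\kappa_j=\theta+(a-\theta)\one_j$. Since
$\nabla f=0$,
\begin{equation}\label{eq:nabla}
\partial_t\nabla h_t=(L_{c-1}-\nu)\nabla h_t+\delta g .
\end{equation}
Apply $\Delta_q$ to the first equation of \eqref{eq:first}, using
$\Delta_q(\one_cG)=\one_{c-1}\Delta_qG-\one_\partial G$. Apply $\Delta_q$ and
$\nabla$ to \eqref{eq:nabla}. By \eqref{eq:c1} and \eqref{eq:c4},
\begin{align*}
\dot A&=(L_c-\kappa_c-\kappa_{c-1})A+\beta(\one_c+\one_{c-1})P
+\one_\partial G,\\
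\dot P&=(L_{c-1}-\kappa_{c-1}-\nu)P+\beta\one_{c-1}R+\delta A,\\
\dot R&=(L_{c-2}-2\nu)R+2\delta P .
\end{align*}
Since $\delta\ge0$ and $G\ge0$, Step 1 gives $A,P,R\ge0$. In the limit, $A>0$
on $\partial$ because $G>0$. Now (i) follows from
$\Delta_q\Delta_kh_t=A+P$.

\medskip\noindent\emph{Step 5: proof of (ii).}
Here $\eta\ge0$. Put $z=D_xh_t$ and $w=Dh_t$. By \eqref{eq:c5},
\begin{equation}\label{eq:zw}
\dot z=(L_{c-1}-x)z+U_cG,\qquad \dot w=(L_{c-1}-y)w+z,
\end{equation}
and $G=1+(a-\theta)z+\eta w$. On $\X_{c-2}$, put $X=D_xz$, $Y=D_xw=Dz$ and
$Z=Dw$. Applying \eqref{eq:c5} again gives
\begin{align*}
\dot X&=(L_{c-2}-2x)X+U_{c-1}\bigl[(a-\theta)X+\eta Y\bigr]+D_x(U_cG),\\
\dot Y&=(L_{c-2}-x-y)Y+U_{c-1}\bigl[(a-\theta)Y+\eta Z\bigr]+X,\\
\dot Z&=(L_{c-2}-2y)Z+2Y .
\end{align*}
By \eqref{eq:rate}, the coefficient of $Y(q-1,k)$ in the second equation is
nonnegative. For the first equation there are two cases.

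If $\delta<0$, then $D_x=\Delta_k$ and
\[
D_x(U_cG)=U_c\bigl[(a-\theta)X+\eta Y\bigr]+\one_\partial\,G(q-1,k+1).
\]
Let $n=\one\{q+k\ge c-1\}+\one\{q+k\ge c\}$. Since $(q+k-c+2)^+\ge n$, the
coefficient of $X(q-1,k)$ is at least $\theta n+(a-\theta)n\ge0$.

If $\delta>0$, then $\theta\le\gamma<a$. For each of $\Delta=\Delta_q$ and
$\Delta=\Delta_k$ we have
$\Delta(U_cG)=U_{c-1}\Delta G+\one_\partial\,G(q-1,k)$ on $\X_{c-2}$. The
operator $D_x$ is a combination of these two with coefficients summing to one.
Hence
\[
D_x(U_cG)=U_{c-1}\bigl[(a-\theta)X+\eta Y\bigr]+\one_\partial\,G(q-1,k),
\]
and all off-diagonal coefficients are again nonnegative.

In both cases Step 1 gives $X,Y,Z\ge0$. Since $\Delta_q=D_x+(x-a)D$, the
functions $z_1=\Delta_qz$ and $w_1=\Delta_qw$ are nonnegative on $\X_{c-2}$.

It remains to treat the row $k=c-1$. At every state with $q+k\ge c-1$,
equations \eqref{eq:c1} and \eqref{eq:zw} give
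\begin{align*}
\dot z_1&=(L_{c-1}-\theta-x)z_1+U_c\bigl[(a-\theta)z_1+\eta w_1\bigr]
+\one_\partial G,\\
\dot w_1&=(L_{c-1}-\theta-y)w_1+z_1 .
\end{align*}
The off-diagonal coefficients are nonnegative by \eqref{eq:rate}, and the
terms from row $c-2$ are already known to be nonnegative. Step 1 on row $c-1$
gives $z_1,w_1\ge0$ there. In the limit, these two equations give first
$z_1>0$ and then $w_1>0$ on $\partial$.

\medskip\noindent\emph{Step 6: general $\ell$ when $\theta=0$.}
Now take $G=\Gamma h_t=G_2$, and let
$H=\Delta_qf=\Delta_kf=\one\{q+k\ge\ell\}$. In \eqref{eq:first} the constant
$1$ becomes $H$. In \eqref{eq:first}, \eqref{eq:zw} and the equation for
$G_2$, the term $U_cG$ becomes $U_cG+H$. Step 1 applied to $(G_2,u)$ gives
$G\ge0$. Since $\nabla f=\nabla H=0$, the only change in the second-order
systems is an extra term $\Delta_qH\ge0$ in the equations for $A$, $X$ and
$z_1$. The weak inequalities follow as before.
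\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:bounds}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At a fixed budget, $L_c=L^\circ+p\mathcal K$, where $L^\circ$ does not depend
on $p$ and
\[
\mathcal KF(q,k)=\mu\,b(q,k)\Delta_kF(q-1,k)-\frac k\tau\,\Delta_kF(q,k-1).
\]
Let $h$ belong to the schedule $p$, and let $\pi',\rho',\sigma',\psi'$ belong
to $p'$. Then $p'\ip{\pi'}{\mathcal Kh}=\ip{\sigma'-\rho'}{\Delta_kh}$. By
\eqref{eq:perturb} and \eqref{eq:J},
\begin{equation}\label{eq:compare}
\ip\pi f-\ip{\pi'}f=\Bigl(1-\frac p{p'}\Bigr)\ip{\psi'}{\Delta_q\Delta_kh}.
\end{equation}
Take $\ell=c$. If $p\le p^*$, then $\delta\ge0$ and Lemma~\ref{lem:value}(i)
applies. If $p>p^*$ and $\theta\le\mu$, then Lemma~\ref{lem:value}(ii) applies
with $y=\mu$ and $D_x=\Delta_k$. In both cases $\Delta_q\Delta_kh$ is
nonnegative and is positive on $\partial$. By Theorem~\ref{thm:circ}, the
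right side of \eqref{eq:compare} is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
At $p=p^*$ we have $a=\gamma=1/m$, so $T$ is exponential by \eqref{eq:T}.
Hence $\alpha(p^*)=\alpha_{\rm A}$. Theorem~\ref{thm:main} shows that $\alpha$
strictly decreases on $(0,p^*]$, and that $\alpha(p)<\alpha(p^*)$ for $p>p^*$.
It remains to find the limit as $p\downarrow0$.

We have $L_c2^q\le\bigl(\lambda-\tfrac12\theta(q-c)^+\bigr)2^q$, so
$\E_p[2^Q]$ is bounded uniformly in $p$. Any limit point $\pi^\circ$ of the
stationary laws is therefore a probability law with $\pi^\circ L^\circ=0$. On
row $k$, the operator $L^\circ$ is the Erlang--A generator with $c-k$ servers
of rate $\mu$. Thus $\pi^\circ(\cdot,k)$ is a multiple $\pi^\circ_k$ of the
stationary law of that queue.

For every $p$, balance between levels gives
$(k+1)\Pr(C=k+1)=\tau\mu\,\E[B\,\one\{C=k\}]$. In the limit,
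\[
(k+1)\pi^\circ_{k+1}=\lambda\tau\bigl(1-\EA(c-k,\mu)\bigr)\pi^\circ_k .
\]
Hence $\pi^\circ_k$ is proportional to $\omega_k$, and the limit point is
unique. Uniform integrability gives $\alpha(p)\to\alpha_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cx}}\label{app:cx}

Let $\Phi=\ip\pi f$. We take $\ell=c$ for (a) and arbitrary $\ell$ for (b).
Every nondecreasing convex function on $\mathbb Z_{\ge0}$ is a constant plus a
nonnegative combination of the functions $(n-\ell)^+$. It therefore suffices
to compare $\Phi$ and $\Phi'$. For fixed $\lambda,\theta,c$, the value $\Phi$
depends only on the law of $T$.

\medskip\noindent\emph{Step 1: a derivative formula.}
Vary the parameters smoothly, with $m$ fixed and $\delta\ne0$. Put
$g=\Delta_qh$, $u=\Delta_kh$ and $w=Dh$, so that $u-g=\delta w$. By
\eqref{eq:gen}, \eqref{eq:perturb} and the continuity of $\pi$,
\[
d\Phi=-\frac{d\mu}\beta\ip\sigma g+\frac{d\beta}\beta\ip\sigma u
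-\frac{d\gamma}\gamma\ip\rho u .
\]
From $\beta=\gamma(m\mu-1)$ we get
$d\beta=\beta\,d\gamma/\gamma+\nu\,d\mu/\mu$. Hence
\begin{equation}\label{eq:d1}
\beta\,d\Phi=-\beta J(u)\frac{d\gamma}\gamma
+\ip\sigma{\nu u-\mu g}\frac{d\mu}\mu .
\end{equation}
The stationary form of \eqref{eq:nabla} is $L_{c-1}w=\mu w-u$. It follows that
$\nu u-\mu g=\delta L_{c-1}w$.

For $F$ on $\X_{c-1}$, let $\widehat F(q,k)=kF(q,k-1)$. Directly from
\eqref{eq:gen},
\[
L_c\widehat F(q,k)=k\,(L_{c-1}F-\gamma F)(q,k-1)+\beta\,b(q,k)F(q-1,k).
\]
Summing against $\pi$ gives $\ip\rho{L_{c-1}F}=\gamma J(F)$ for subexponential
$F$. Therefore
\[
\ip\sigma{L_{c-1}w}=\gamma J(w)-J(\mu w-u)
=J\bigl(u-(\mu-\gamma)w\bigr)=J(D_\mu h).
\]
Since $-\beta=a-\mu$ and $\delta=a-\gamma$, equation \eqref{eq:d1} becomes
\[
\beta\,d\Phi=(a-y)J(D_xh)\frac{dx}x+(a-x)J(D_yh)\frac{dy}y .
\]
Now $a=x+y-mxy$ gives $da=(a-y)\,dx/x+(a-x)\,dy/y$. Also
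$D_y=D_x+(x-y)D$. We conclude that
\begin{equation}\label{eq:d2}
\beta\,d\Phi=J(D_xh)\,da-(x-a)(x-y)\,J(Dh)\,\frac{dy}y .
\end{equation}
If $\theta\le y$, then both values of $J$ in \eqref{eq:d2} are nonnegative, by
\eqref{eq:J}, Theorem~\ref{thm:circ} and Lemma~\ref{lem:value}(ii). They are
positive when $\ell=c$.

\medskip\noindent\emph{Step 2: reduction.}
The order $T\le_{cx}T'$ gives $m=m'$ and $\E[e^{-sT}]\le\E[e^{-sT'}]$.
Multiplying \eqref{eq:T} by $s$ and letting $s\to\infty$ gives $a\le a'$.
Since $ma-1=\beta\delta/(\mu\gamma)$, either $\delta\le0\le\delta'$, or
$\delta$ and $\delta'$ are nonzero and have the same sign.

In the first case, compare each system with the schedule $p^*$ for its own
service rate and budget. Both comparison systems have exponential $T$ with
mean $m$, and so have a common value $\Phi^*$. Equation \eqref{eq:compare} and
Lemma~\ref{lem:value}(i) give $\Phi\le\Phi^*\le\Phi'$. When $\ell=c$, equality
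throughout forces $\delta=\delta'=0$.

In the second case we may assume that $x\ge y$ and $x'\ge y'$. This is
automatic if $\delta>0$. If $\delta<0$, both rates exceed $a$, so exchanging
$\mu$ and $\gamma$ at fixed $a$ gives valid parameters with the same law
\eqref{eq:T}. Since $\beta\delta\ne0$, no pole of \eqref{eq:T} cancels. Thus
$\E[e^{sT}]$ is finite exactly when $s<y$, and the convex order gives
$y\ge y'\ge\theta$.

\medskip\noindent\emph{Step 3: a monotone path.}
At fixed $m$, the pair $(a,y)$ determines $x=(y-a)/(my-1)$. The pairs that
give valid parameters with $x\ge y$ form the sets
\[
\{0<y<1/m<a\}\quad(\delta>0),\qquad
\{y>1/m,\ 0\le a\le2y-my^2\}\quad(\delta<0).
\]
Move in straight lines from $(a,y)$ to $(a,y')$, and then to $(a',y')$. This
path stays in the relevant set, because $2y-my^2$ decreases for $y>1/m$. Along
it, $y$ stays at least $\theta$, $dy\le0$ and $da\ge0$. By \eqref{eq:d2},
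$\Phi$ is nondecreasing along the path.

On the first segment $x>y$, except possibly at the initial point. When
$\ell=c$, the increase is therefore strict unless $(a,y)=(a',y')$, in which
case $T$ and $T'$ have the same law. \qed

\end{document}
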